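# A nearly tight inapproximability bound for Nearest Neighbor prototype selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrizosa, Martín-Barragán, Plastria and Romero Morales proved that it is $\mathcal{NP}$-Complete to decide whether $p$ prototypes suffice for the Nearest Neighbor rule to classify a two-class training set without error. We strengthen this to a gap covering almost the whole range of $p$, for training sets of $n$ points in three-dimensional Euclidean space. Unless 3-SAT has randomized subexponential algorithms, no polynomial-time algorithm can tell whether $2^{O((\log\log n)^2)}$ prototypes suffice or $n-n/\log n$ are needed.

Hence the minimum number of prototypes cannot be approximated within $n/2^{O((\log\log n)^2)}$, whereas a ratio of $O(n/\log n)$ is attainable in every metric space.

**Keywords:** Classification, Minimum Consistent Subset, Nearest Neighbor, Hardness of Approximation, Integer Programming.

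## 1 Introduction

The Nearest Neighbor (NN) rule stores a set of labelled objects, the *prototypes*, and gives each query the label of the closest one. Its memory use and query time grow with the number of prototypes. Hart [13] therefore proposed keeping only a *consistent* subset of the training set, i.e., one which still classifies all $n$ training objects correctly.

A smallest consistent subset is hard to find. Wilfong [18] showed this for three classes in the plane. Carrizosa, Martín-Barragán, Plastria and Romero Morales [4] introduced the $p$-Prototypes Nearest Neighbor ($p$-PNN) model, in which $p$ prototypes are chosen to minimize the empirical misclassification cost. Their Proposition 1 states that deciding whether this cost can be zero is $\mathcal{NP}$-Complete for two classes in a metric space. Hardness for two classes in the plane is proved in [14]. For exact algorithms and lower bounds on their running time, see e.g. [3, 5, 8].

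Less is known about approximation. The strongest published lower bound we know of is due to Gottlieb, Kontorovich and Nisnevitch [9], see also [7]. It is stated in terms of doubling dimension and margin, and gives $\mathcal{NP}$-Hardness of the ratio $2^{(\log n)^{1-o(1)}}$ in general metric spaces.

Keeping the whole training set achieves the ratio $n$, so one may ask by what factor an efficient algorithm can improve on this. Even hardness of the ratio $n^{1-\varepsilon}$ would leave room for factors such as $2^{(\log n)^{0.99}}$. We show that, under a weak form of the randomized Exponential Time Hypothesis, the best possible factor lies between

$$\Omega(\log n)\qquad\text{and}\qquad(\log n)^{O(\log\log n)}.$$

The hardness holds for two classes in $\mathbb R^3$. Moreover, even when $(\log n)^{O(\log\log n)}$ prototypes suffice, it is hard to discard more than a $1/\log n$ fraction of the objects.

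The main new tool is a 0-1 program, built from random automata, whose optimum is either polynomial in the length of a given formula or a fixed power of the size of the program. That size may be exponential in the length of the formula.

Several other ingredients are borrowed. We use the expanders of Guruswami, Umans and Vadhan [11]. Gaps between single assignments and short lists of assignments are studied in [2, 10]. Amplifying a gap by composition or by dispersers is standard, see e.g. [1, 16], and our decreasing sequence of scales imitates the repeated extraction of Wigderson and Zuckerman [17]. Our routing is in the spirit of the layouts of graph subdivisions in [6]. Finally, [9] already uses, in general metrics, points which test implications, default prototypes and chain reactions among points of opposite classes.

Section 2 states the results. Section 3 builds the 0-1 programs, and Section 4 turns them into training sets. Open questions are listed in Section 5, and a probabilistic lemma is proved in the Appendix.

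## 2 The model

### 2.1 Classification rules

A *training set* $I$ consists of $n\ge2$ distinct points of a metric space, each with a class. Given a non-empty $S\subseteq I$, the NN rule assigns each $i\in I$ to a closest point of $S$. As in [4], ties are broken by a fixed strict order, which may depend on $i$. The set $S$ is *consistent* if every object is assigned to a prototype of its own class.

Our lower bounds hold for every treatment of ties. To express this, call $S$ *strictly consistent* if all closest prototypes of each object have its class, and *weakly consistent* if at least one of them does.

### 2.2 Performance measure

Let $\mathrm{opt}(I)$ be the least cardinality of a consistent set. For positive misclassification costs, it is the least $p$ for which a $p$-PNN rule with prototypes in $I$ has cost zero. An algorithm has *ratio* $g(n)$ if it returns a consistent set of at most $g(n)\,\mathrm{opt}(I)$ points. We write $\log$ for the binary logarithm.

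### 2.3 Complexity

We consider the following promise problem.

GAP CLASSIFICATION $(p,p')$: Given a two-class training set $I\subset\mathbb Z^3$ with the Euclidean distance, decide whether $\mathrm{opt}(I)\le p$ or $\mathrm{opt}(I)\ge p'$.

Throughout, $\Phi$ is a 3-CNF formula with at most $m$ variables and at most $m$ clauses, and $m$ exceeds a sufficiently large absolute constant.

**Theorem 1** *There are a constant $c$ and a randomized algorithm which, given $\Phi$ and an integer $t$ with $c\log m\le t\le m$, constructs in time $2^{O(t)}$ a two-class training set $I\subset\mathbb Z^3$. Its cardinality satisfies $2^t\le n\le4^t$, its coordinates are bounded by a polynomial in $n$, and the following hold.*

1. *If $\Phi$ is satisfiable, then $I$ always has a strictly consistent subset of at most $m^{c\log(t/\log m)}$ points.*
2. *If $\Phi$ is unsatisfiable, then with probability at least $1/2$ every weakly consistent subset has at least $(1-1/m)n$ points.*

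The proof occupies Sections 3 and 4. The hypothesis of our first corollary follows from the randomized Exponential Time Hypothesis.

**Corollary 2** *Suppose that, for some $\gamma\in(0,1)$, 3-SAT has no bounded-error randomized algorithm running in time $O(2^{m^\gamma})$. Then there is a constant $c'$ such that no randomized polynomial-time algorithm solves*

$$\text{GAP CLASSIFICATION }\bigl(2^{c'(\log\log n)^2},\ n-n/\log n\bigr),$$

*and none has ratio $n/2^{c'(\log\log n)^2}$, even for two classes in $\mathbb R^3$.*

**Proof.** Take $t=\lceil m^{\gamma/2}\rceil$. Then $\log n\le m$ and $\log m\le(2/\gamma)\log\log n$. For a suitable $c'$, the first bound of Theorem 1 is below $\frac12\,2^{c'(\log\log n)^2}$, and the second is at least $n-n/\log n\ge n/2$. A constant number of runs of either algorithm would thus decide $\Phi$, with bounded error, in time $2^{O(t)}$. □

A wide gap remains under a weaker hypothesis.

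**Corollary 3** *Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, for every $\varepsilon>0$ there is $\delta>0$ such that GAP CLASSIFICATION $(n^\varepsilon,\ n-n^{1-\delta})$ has no randomized polynomial-time algorithm.*

**Proof.** Take $t=\lceil a\log m\rceil$, where $a\ge c$ is a constant with $c\log(a+1)\le\varepsilon a$, and put $\delta=1/(2a+2)$. □

Corollary 2 is close to the best possible. This follows from the partitioning technique used in [12].

**Proposition 4** *In every metric space, the ratio $\lceil n/\lfloor\log n\rfloor\rceil$ is attainable in polynomial time.*

**Proof.** Suppose that $X\subseteq I$ misclassifies an object by assigning it to $j$. Then no consistent subset of $X$ contains $j$. Deleting such prototypes one at a time therefore finds a consistent subset of $X$ whenever there is one.

Split $I$ into $\lfloor\log n\rfloor$ almost equal blocks, run this procedure on each of the at most $n$ unions of blocks, and keep the smallest consistent set found. Some union of at most $\mathrm{opt}(I)$ blocks contains an optimal set, which gives the ratio. □

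## 3 Integer programs with a large gap

### 3.1 Implication constraints

By a *program* we mean a finite set $V$ of binary variables, one of which, the *root*, is fixed to 1, together with constraints

$$x_v\le\sum_{u\in C}x_u,\qquad\emptyset\ne C\subseteq V.$$

The consistency constraints in [4, Remark 4] have this form. We write $v\to C$, and call $v$ the *tail* and the elements of $C$ the *heads*.

A solution is identified with its set $X$ of variables equal to 1. The *size* of a program is $|V|+\sum|C|$, where the sum runs over all constraints. The *weight* of $X$ is $|X|$ plus the number of constraints with tail in $X$. Some variables which are tails of no constraint may be designated as *outputs*.

The next lemma is the usual random construction of a disperser.

**Lemma 5** *Consider a program of size at most $s$. Let $M\ge1$ be an integer, $0<\varepsilon<1$ and $D=\lceil(2+\ln s)/\varepsilon\rceil$. Add $M$ new variables as the outputs. For each old variable $v$, add $D$ constraints $v\to\{u\}$, where the outputs $u$ are chosen uniformly and independently. With probability at least $1-2^{-M}$, every feasible set with at least $M$ old variables contains at least $(1-\varepsilon)M$ outputs.*

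**Proof.** Otherwise the $DM$ heads chosen for some $M$ old variables all lie in a set of fewer than $(1-\varepsilon)M$ outputs. This has probability at most $s^M2^M(1-\varepsilon)^{DM}\le(2/e^2)^M\le2^{-M}$. □

The new size is at most $(D+1)s+M$, and a feasible set of weight $\kappa$ extends to one of weight at most $(2D+1)\kappa$.

### 3.2 A polynomial gap

In the following result it is essential that the weight bound does not depend on $L$.

**Proposition 6** *Let $L$ be a power of two with $m^{20}\le L\le2^m$. In randomized time $L^{O(1)}$ one can construct a program of size at most $L^{200}$ with $L$ outputs such that:*

1. *if $\Phi$ is satisfiable, some feasible set has weight $m^{O(1)}$;*
2. *otherwise, with probability at least $1-2/L$, every feasible set contains at least $L/2$ outputs.*

We first describe the construction. Let $h$ be the power of two with $m\le h<2m$, let $r$ be the least integer with $h^r\ge2L^2$, and put

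$$T=m(2m+1),\qquad q=h^8,\qquad A=2Thr,\qquad N=L^{66}.$$

Since $r\le2m+1$ and $h^r<2hL^2$, for large $m$ we have

$$q\le\sqrt L,\qquad q^r\le L^{17},\qquad2T^2\le L,\qquad21TA(2m+1)<q.\tag{1}$$

Take an irreducible polynomial $E\in\mathbb F_q[Y]$ of degree $T$, which can be found in time $m^{O(1)}$, see [15]. For $j\in\mathbb F_q$ and $u\in\mathbb F_q[Y]$ of degree less than $T$, let

$$f_j(u)=\bigl((u^{h^k}\bmod E)(j)\bigr)_{k=0}^{r-1}\in\mathbb F_q^r.$$

Each $f_j$ is additive, because $h$ is a power of the characteristic. Theorem 3.3 of [11] states that every set $Z$ of at most $h^r$ such polynomials satisfies

$$\sum_{j\in\mathbb F_q}|f_j(Z)|\ge\bigl(q-(T-1)(h-1)r\bigr)|Z|.\tag{2}$$

We define three kinds of directed graphs. Their vertices lie in *columns* $0,\dots,T$, and their arcs lead from one column to the next and carry a label 0 or 1. Number the variables of $\Phi$ from 0. An arc with label $b$ leaving column $i$ is read as giving the value $b$ to variable number $i\bmod m$.

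- For each *row* $j\in\mathbb F_q$, the graph $G_j$ has vertices $(i,y,z)$, where $i$ is the column, $y\in\mathbb F_q^r$ and $z\in\{1,\dots,N\}$. For $i<T$, the arc with label $b$ leads from $(i,y,z)$ to
$$\bigl(i+1,\ y+f_j(bY^i),\ \pi_j(i,y,z,b)\bigr).$$
All values $\pi_j(\cdot)$ are independent and uniform in $\{1,\dots,N\}$. Only vertices reachable from the *origin* $(0,0,1)$ are kept.
- For rows $j\ne k$, the vertices of $G_{jk}$ are the pairs formed by a vertex of $G_j$ and a vertex of $G_k$ in the same column. Its arcs are the pairs of arcs which leave the same column with the same label.
- For each literal $\lambda$, the graph $G_j^\lambda$ is a copy of $G_j$ without the arcs which falsify $\lambda$.

The variables of the program are a root and all vertices and arcs of these graphs. The constraints are as follows.

(a) The root implies the origin of each $G_j$.

(b) In every graph, an arc implies each of its ends, and a vertex outside column $T$ implies at least one outgoing arc.

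(c) A vertex of $G_j$ other than the origin implies at least one incoming arc.

(d) An arc of $G_{jk}$ implies each of its two components, and an arc of $G_j^\lambda$ implies its original in $G_j$.

(e) For each $k\ne j$, an arc of $G_j$ implies at least one arc of $G_{jk}$ having it as first component.

(f) For each clause of $\Phi$, a vertex of $G_j$ implies its copy in $G_j^\lambda$ for at least one literal $\lambda$ of the clause.

Let $X$ be feasible, and let $X_j$ be its part in $G_j$. By (a)–(c), $X_j$ is a subgraph in which every vertex is reachable from the origin and has a path to column $T$. A *fork* is a vertex with two outgoing arcs in $X_j$.

Let $\sigma_j(\tau)$ be the number of forks in columns $0,\dots,\tau-1$. Let $\mu_j(\tau)$ be the sum of $(\text{in-degree}-1)$ over the vertices of $X_j$ in columns $1,\dots,\tau$. Counting the arcs between consecutive columns gives

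$$|\{\text{vertices of }X_j\text{ in column }\tau\}|=1+\sigma_j(\tau)-\mu_j(\tau).\tag{3}$$

If $\Phi$ is unsatisfiable, paths must keep forking. The next lemma says that, in most rows, they cannot merge as fast as they fork.

**Lemma 7** *With probability at least $1-1/L$, the following holds for every feasible $X$ with $|X|\le L$ and every $\tau\in\{1,\dots,T\}$: fewer than $21TA$ rows $j$ satisfy $\mu_j(\tau)>\sigma_j(\tau)/3$.*

**Proof.** This is deferred to the Appendix. □

**Proof of Proposition 6.** By (1), a column of $G_j$ has at most $L^{83}$ vertices. The size of the program is thus $O(q^2TL^{166})$, which is at most $L^{167}$.

Suppose that $\Phi$ has a satisfying assignment. Select the root and the path from the origin which reads this assignment periodically in each $G_j$. Add the corresponding paths in each $G_{jk}$, and in each $G_j^\lambda$ with $\lambda$ true. This set is feasible and has weight $m^{O(1)}$.

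Suppose now that $\Phi$ is unsatisfiable, that the conclusion of Lemma 7 holds, and that some feasible $X$ has $|X|\le L$. By (1), there is a row $j$ with $\mu_j(\tau)\le\sigma_j(\tau)/3$ for all $\tau=m,2m,\dots,T$. We omit $j$ from the notation for these counts.

Let $\tau<T$ be a multiple of $m$, and follow $X_j$ forward from a vertex in column $\tau$. We claim that a fork is met before column $\tau+m$. Otherwise there is a unique path of length $m$ from this vertex, and its labels define an assignment. For each clause, (f), (b) and (d) show that the path has a copy in $G_j^\lambda$ for some literal $\lambda$ of the clause. The assignment would then satisfy $\Phi$.

Stop each of these paths at its first fork. Their union is a forest of trees directed towards forks. The number of starting vertices in a tree is one plus the sum of $(\text{in-degree}-1)$ over its other vertices. Hence (3) gives

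$$1+\sigma(\tau)-\mu(\tau)\le\sigma(\tau+m)-\sigma(\tau)+\mu(\tau+m)-\mu(\tau),$$

and therefore

$$1+2\sigma(\tau)\le\sigma(\tau+m)+\mu(\tau+m)\le\tfrac43\,\sigma(\tau+m).$$

It follows that $\sigma(m)\ge1$ and $\sigma(T)\ge(3/2)^{2m}>L$, a contradiction. So every feasible set has more than $L$ variables.

Finally, apply Lemma 5 with $M=L$ and $\varepsilon=1/2$, for which $D=O(m)$. □

### 3.3 An almost linear gap

We now compose these programs. Each level uses a constant fraction of the remaining logarithmic size, so few levels are needed.

**Proposition 8** *Let $t$ be an integer with $4200\log m\le t\le m$. For some $K=m^{O(\log(t/\log m))}$, one can construct in randomized time $2^{O(t)}$ a program of size at most $2^tm^{O(1)}$ with $M$ outputs, where $\max\{8m,2^t/K\}\le M\le2^t$, such that:*

1. *if $\Phi$ is satisfiable, some feasible set has weight at most $K$;*
2. *otherwise, with probability at least $1/2$, every feasible set contains at least $(1-\frac1{2m})M$ outputs.*

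**Proof.** Put $u_1=t$. As long as $u_i\ge4200\log m$, define

$$L_i=2^{\lfloor u_i/200\rfloor},\qquad u_{i+1}=u_i-\log L_i.$$

Then $m^{20}\le L_i\le2^m$ and $u_{i+1}\le(1-1/400)u_i$. The process thus has $d=O(\log(t/\log m))$ steps.

Let $P_i$ be the program of Proposition 6 for $L_i$. Start with $P_1$. For $i<d$, make every output of every copy of $P_i$ the root of a fresh copy of $P_{i+1}$. Only the root of $P_1$ remains fixed to 1. All copies of $P_i$ use the same random choices.

There are $L_1\cdots L_{i-1}=2^{t-u_i}$ copies of $P_i$, each of size at most $2^{u_i}$. The total size is at most $d2^t$.

If $\Phi$ is satisfiable, use a solution of weight at most $\kappa=m^{O(1)}$ in each copy whose root is selected, and select nothing in the others. The total weight is at most $d\kappa^d=m^{O(d)}$.

If $\Phi$ is unsatisfiable, then with probability at least $1-2d/m^{20}$ every $P_i$ has property 2 of Proposition 6. By induction on the levels, every feasible set then contains at least

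$$M=\prod_{i=1}^d\frac{L_i}2=2^{t-u_{d+1}-d}\ge\frac{2^t}{2^dm^{4200}}$$

variables. Also $m^{20}/2\le M\le2^t$. Lemma 5, with this $M$ and $\varepsilon=1/(2m)$, completes the proof, since $D=O(m^2)$. □

## 4 Euclidean realization

### 4.1 Layered programs

A program with $M$ outputs is *layered* if it has the following structure.

- Its variables, called *nodes*, lie in layers $0,\dots,H$, with $H$ odd. The nodes of a layer have distinct, even, non-negative *positions*. Layer 0 contains only the root. Layer $H$ consists of the outputs, at positions $10M+2,10M+4,\dots,12M$.
- Each constraint belongs to a *stage* $k\in\{1,\dots,H\}$. Its tail is in layer $k-1$ (a *forward* constraint) or in layer $k$ (a *backward* one). Its heads are the nodes of the other of these two layers whose positions are within 1 of a non-negative integer *target*. Stage 1 has no backward constraints.
- The *base* $(a,b)$ of a constraint is (position of tail, target) if it is forward, and (target, position of tail) if it is backward. Within a stage the bases are distinct, and the *offset* $b-a$ takes at most two values.

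**Lemma 9** *A program of size $s$ with $M$ outputs can be transformed in polynomial time into a layered program with $M$ outputs, $H=O(\log s)$, size $O(s\log s)$, and positions and targets bounded by $s^{O(1)}$. An old feasible set of weight $\kappa$ gives a new one with $O(\kappa\log^2s)$ nodes. Every new feasible set contains at least as many outputs as some old feasible set.*

**Proof.** Replace each constraint by a balanced binary tree of constraints with two heads, possibly equal. This multiplies the size by $O(1)$ and the required weight by $O(\log s)$. Number the variables from 0, and take a sufficiently large $\ell=O(\log s)$.

A *wire* is a pair $(v,e)$ formed by a variable and a label $e<2^\ell$. The $g$-th output gets a forward wire with label $5M+g$. Each constraint $v\to\{u,u'\}$ gets its own even number $e$ with $6M<e<2^{\ell-1}$, a forward wire $(v,e)$, and two backward wires

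$$(u,\ 2^{\ell-1}+e),\qquad(u',\ 2^{\ell-1}+e+1).$$

All these labels are distinct.

Layer 1 has a node at position $2\cdot2^\ell v$ for each variable $v$. The new root implies the node of the old root, with offset 0. A wire $(v,e)$ starts at the node of $v$ and has one node in each layer up to $2\ell+1$. Half its position changes as follows. In the first $\ell$ stages the binary digits of $e$ are inserted, most significant first. In the next $\ell$ stages the digits of $2^\ell v$ are erased, in a fixed order. The wire thus ends at position $2e$, and each stage has at most two offsets.

Nodes with equal layer and position are identified. Two wires which share a node beyond layer 1 have the same variable and the same direction, and they coincide in all earlier layers. On a forward wire each node implies the next one, and on a backward wire it implies the previous one. Repeated constraints are kept once, so the bases are distinct.

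Prolong all forward wires to layer $2\ell+2$, and those of the outputs to layer $H=2\ell+3$, with offset 0. Give the last node of the forward wire of constraint number $e$ a backward constraint with target $2^\ell+2e+1$. Its heads are the ends of the two associated backward wires. The resulting program is layered.

Given an old feasible set, select the new root, the layer-1 nodes of its variables and their forward wires. For each constraint with selected tail, add the backward wire of one selected head. By the observation on shared nodes, this set is feasible.

Conversely, following the wires shows that the layer-1 nodes of a new feasible set satisfy the old constraints, and that each output among them forces its node in layer $H$. □

### 4.2 The training set

Fix a layered program and an even integer $w\ge4$. Let the integer $U$ bound all positions and targets, so that $U\ge12M$, and put

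$$R=U^6,\qquad\Lambda=U^{20}.$$

We take $U$ larger than a suitable absolute constant. Asymptotic notation in the distance estimates refers to $U\to\infty$ and is uniform in all other data.

Points are written $(\xi,\mathbf y)$, with $\xi\in\mathbb R$ and $\mathbf y\in\mathbb R^2$. *Left* and *right* refer to $\xi$. Classes are integers modulo 2. Let $\mathbf e_k=(1,0)$ for even $k$ and $\mathbf e_k=(0,1)$ for odd $k$.

In stage $k$ write $[a,b]=a\mathbf e_{k-1}+b\mathbf e_k$. Fix two integers $o^-<o^+$ of absolute value at most $U$ which include the offsets of the stage, and associate with $o^\pm$ the vector $\nu=\pm[-1,1]$. The training set has five kinds of points.

*Nodes.* A node of layer $k$ with position $p$ becomes the point $(2k\Lambda,\ p\mathbf e_k)$, of class $k$.

*Guards.* For each stage $k$ and each $o\in\{o^-,o^+\}$, with its vector $\nu$, there is a right guard of class $k$ and, if $k>1$, a left guard of class $k-1$. They are, respectively,

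$$\Bigl(2k\Lambda-\frac{R^2}\Lambda,\ \bigl[-\tfrac o4,\tfrac{3o}4\bigr]+R\nu\Bigr),\qquad\Bigl(2(k-1)\Lambda+\frac{R^2}\Lambda,\ \bigl[-\tfrac{3o}4,\tfrac o4\bigr]+R\nu\Bigr).$$

*Tests.* A constraint of stage $k$ with base $(a,b)$, offset $o$ and vector $\nu$ gives the point

$$\Bigl((2k-1)\Lambda+\frac\theta\Lambda,\ [a,b]+\rho\nu\Bigr),\qquad\theta=\frac{a^2-b^2\pm2}4,\qquad\rho=\frac{ab+o^2/8-3}{4R}.$$

The sign in $\theta$ is $+$ for a forward constraint and $-$ for a backward one. The test has the class of the heads.

*Bundles.* Each output, and each of the two right guards of stage $H$, is the first point of a bundle of $w$ points. Point $j$ of the bundle, $0\le j<w$, lies $j/(wU^3)$ to the right of the first and has class $H+j$.

*Fuses.* Define

$$\zeta_0=10M,\qquad d_i=\lfloor\zeta_i/M\rfloor/1000,\qquad\zeta_{i+1}=\zeta_i+d_i,$$

and let $J$ be the first index with $\zeta_J\ge10\Lambda$. Then

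$$\frac{\zeta_i}{1100M}\le d_i\le\frac{\zeta_i}{1000M},\qquad d_i\le d_{i+1}\le1.2\,d_i,\qquad J=O(M\log U).\tag{4}$$

Put $\xi_k=(2k-1)\Lambda$ for $1\le k\le H$, and $\xi_{H+1}=2H\Lambda$. Fuse $k$ consists of the points

$$F_{k,i}=\Bigl(\xi_k+(-1)^i\frac{\zeta_i}{U^3},\ \bigl(-\tfrac12,\zeta_i\bigr)\Bigr),\qquad\text{of class }k+i.$$

Fuse $H+1$ uses all indices $0\le i\le J$. The other fuses use only those with $\zeta_i\ge U^3$.

The nodes, guards and bundle points near $(2k\Lambda,\mathbf 0)$ form *cluster* $k$, which has diameter $O(R)$. Cluster 0 is the root alone, and for $k<H$ all points of cluster $k$ have class $k$.

The tests enforce the constraints as long as no test or fuse point is a prototype. The fuses ensure that choosing such a prototype forces all output bundles. Two lemmas make this precise.

**Lemma 10** *Order all nodes and guards by their distance from a test. The heads of its constraint come first, then the tail, then a guard of the class of the test, and then all others. There are no ties between these four groups.*

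**Proof.** Let the test belong to stage $k$. Only the nodes of layers $k-1$ and $k$ and the guards of stage $k$ matter, since all other nodes and guards are at squared distance at least $\Lambda^2+R^2$. Put

$$\alpha=\Lambda^2+2\theta+b^2,\qquad\beta=\Lambda^2-2\theta+a^2.$$

Since $\rho=O(U^{-4})$, the squared distances from the test are as follows, up to errors $O(1/U)$.

| Point | Squared distance |
|---|---|
| node of layer $k-1$ at position $p$ | $\alpha+(p-a)^2$ |
| node of layer $k$ at position $p$ | $\beta+(p-b)^2$ |
| left guard of offset $o$ | $\alpha+3$ |
| right guard of offset $o$ | $\beta+3$ |

The first two entries are immediate. For the right guard, the first coordinate contributes $\Lambda^2-2R^2-2\theta+O(1/U)$. The other two contribute

$$2(a+o/4)^2+2(R-\rho)^2=a^2+2R^2+3+2\rho^2.$$

The left guard is treated in the same way, using $2(b-o/4)^2=b^2+ab+o^2/8$.

For a guard of the other offset, the difference in the last two coordinates is $\mathbf d+(R+\rho)\nu$, where $\mathbf d\cdot\nu=o^+-o^-\ge1$. Its squared distance is therefore at least $\Lambda^2+2R-O(U^2)$.

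Now $\alpha-\beta$ equals $2$ for a forward constraint and $-2$ for a backward one. After subtracting $\min\{\alpha,\beta\}$, and up to the errors above, the four groups have values at most 1, exactly 2, exactly 3, and at least 4. □

**Lemma 11** *A weakly consistent set contains each bundle and each fuse either entirely or not at all.*

**Proof.** Consecutive points of a bundle or fuse have opposite classes. It suffices to show that the one or two points consecutive to a given point are closer to it than any other point of $I$. Indeed, an unselected point with a selected consecutive point is then misclassified.

For a bundle this is clear, since all points outside it are at distance at least $1/2$.

Consider $F_{k,i}$. By (4), and since $\zeta_i/U^3=O(d_i/U^2)$, its consecutive points are within $1.1\,d_i$, and the other points of its fuse are at least $1.5\,d_i$ away. The remaining points are at the following distances.

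- Points whose first coordinate differs by at least $\Lambda/2$ are at least $\zeta_i/22$ away.
- If $k\le H$, the tests of stage $k$ are at least $\zeta_i/2$ away.
- If $k=H+1$, the output bundles are at least $\max\{1/2,\zeta_i-12M\}$ away, and the guard bundles at least $\max\{R/2,\zeta_i-2R\}$.

Each of these bounds is at least $\zeta_i/(48M)\ge20\,d_i$. □

### 4.3 Consistent sets

**Proposition 12** *The training set has the following properties.*

1. *A feasible set of $\kappa$ nodes yields a strictly consistent set of at most $w(\kappa+3)+4H$ points.*
2. *If $S$ is weakly consistent, then $S$ contains all output bundles, or the nodes in $S$ form a feasible set.*

**Proof.** All sets considered below contain each bundle entirely or not at all. For a point to the left of cluster $H$, only the first points of bundles can then be closest prototypes.

For the first claim, add an output to the feasible set if it has none, which preserves feasibility. Let $S$ consist of these nodes, all guards, and the bundles starting at any of them. We check each kind of unselected point.

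- A point of cluster $k<H$ has all its closest prototypes in that cluster.
- Point $j$ of an unselected output bundle is closest to point $j$ of one or more selected output bundles.
- A test is correctly classified by Lemma 10. If a head is selected, its closest prototypes are heads. Otherwise the tail is not selected, and the guard is closest.
- For $k\le H$, let $\delta=\zeta_i/U^3$. The squared distances from $F_{k,i}$ to the nodes and guards of the two adjacent clusters are $(\Lambda\pm\delta)^2+\zeta_i^2+O(\zeta_iR+R^2)$. The difference $4\Lambda\delta=4\zeta_iU^{17}$ dominates the error, and the other clusters are farther away. So the closest prototypes lie in cluster $k$ for even $i$, and in cluster $k-1$ for odd $i$. Their class is $k+i$.
- The closest prototypes of $F_{H+1,i}$ lie in cluster $H$. For odd $i$ the point is to the left of all bundles, so they are first points, of class $H$. For even $i$ it is to the right of all bundles, so they are last points, of class $H+1$.

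For the second claim we use Lemma 11 and distinguish two cases.

*Case 1: $S$ contains no test and no fuse point.* Let $k$ be the first cluster which meets $S$. If $k>0$, the closest prototypes of a point of cluster $k-1$ have class $k$, which is impossible. So the root is in $S$. By Lemma 10, a constraint with its tail in $S$ and no head in $S$ would have its test misclassified. Hence the nodes in $S$ form a feasible set.

*Case 2: $S$ contains a test or a fuse point.* We show first that $S$ contains a fuse. Otherwise it contains a test of some stage $k$. The first two points of fuse $k$ have third coordinates $\zeta\in[U^3,2U^3]$, so their closest prototypes are tests of stage $k$. If the base of such a test gives the integer point $[a,b]=(y,z)$, the squared distance to it is

$$(\zeta/U^3)^2+(y+\tfrac12)^2+(\zeta-z)^2+O(1/U).$$

The points $(y,z)$ are distinct, and $0\le y,z\le U$. For both fuse points, the unique closest selected test is therefore the one with largest $z$ and, among those, smallest $y$. The two fuse points have different classes, a contradiction.

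Next, let $k$ be the last fuse contained in $S$, and suppose that $k\le H$. The distance from $F_{k+1,J}$ to $F_{k,J}$ is $\Delta=\xi_{k+1}-\xi_k\le2\Lambda$. Since $d_{J-1}\ge\Lambda/(200U)$, the other points of fuse $k$ are at squared distance at least

$$\Delta^2-O(\Lambda^2/U^3)+d_{J-1}^2>\Delta^2.$$

Earlier fuses are at least $\Delta+\Lambda$ away, and points outside the fuses at least $9\Lambda$. Thus $F_{k+1,J}$ has the unique closest prototype $F_{k,J}$, of the wrong class. It follows that $S$ contains fuse $H+1$.

Finally, suppose that some output bundle is not selected. Its points are within distance 1 of fuse $H+1$, and at least 2 away from all other prototypes. Point 1 of the bundle has class $H+1$, so it has a closest prototype $F$ of that class on the fuse. Every point of class $H$ on this fuse lies to the left of $F$. Moving to the right, from point 1 to point 2, therefore makes $F$ strictly closer than all of them. So point 2, which has class $H$, is misclassified, a contradiction. □

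### 4.4 Proof of Theorem 1

Take the program of Proposition 8, of size $s\le2^tm^{O(1)}$, and apply Lemma 9 and the construction above, with $U=s^{O(1)}$. By (4), the number of points outside the bundles is $O(s\log^2s)$, whatever the value of $w$. Choose a constant $c_1\ge0$ such that this number is at most $2^tm^{c_1}/(4m)$.

Let $w\ge4$ be the least even integer with $wM\ge2^tm^{c_1}$. There are $M+2$ bundles and $M\ge8m$, so

$$wM\le n\le\Bigl(1+\frac1{2m}\Bigr)wM,\qquad w\le Km^{c_1}+4.$$

Moreover $2^t\le n\le2^tm^{O(1)}$, and this is at most $4^t$ if $c$ is large enough.

If $\Phi$ is satisfiable, Proposition 12 gives a strictly consistent set of

$$O(wK\log^2s)=m^{O(\log(t/\log m))}$$

points.

If $\Phi$ is unsatisfiable, then with probability at least $1/2$ every feasible set of the layered program has at least $(1-\frac1{2m})M$ outputs. By Proposition 12 and Lemma 11, every weakly consistent set then has at least

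$$\Bigl(1-\frac1{2m}\Bigr)wM\ge\Bigl(1-\frac1m\Bigr)n$$

points.

Multiplying all coordinates by $4000w\Lambda$ makes them integers of absolute value $n^{O(1)}$. Every step takes time $2^{O(t)}$. □

## 5 Conclusion and further research

The hardness found in [4] persists when the number of prototypes allowed is raised from $(\log n)^{O(\log\log n)}$ to almost the whole training set, even with two classes and three numerical variables. Under the hypothesis of Corollary 2, any substantial worst-case guarantee for prototype selection must therefore allow errors or use further properties of the data, such as the margin in [9].

Three questions are left open. The first is whether the ratio $n/(\log n)^{C}$ is already hard for some constant $C$. Our additional factor $\log\log n$ in the exponent is the number of levels in Proposition 8. The second is whether the reduction, which is randomized with one-sided error, can be made deterministic. This calls for explicit versions of Lemmas 5 and 7. The third is the best attainable ratio in the plane, where the construction of Section 4 does not apply.

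## Appendix

We use the notation of Section 3.2. The idea behind Lemma 7 is that a path without inner forks in one row can be read in all rows. A few rows thus determine a small dictionary from which every other row is assembled. This leaves too few possibilities to produce many merges in many independent random graphs.

Fix $\tau\in\{1,\dots,T\}$. A *pattern* is a directed graph with at most $L$ vertices, arranged in columns $0,\dots,\tau$, such that:

- column 0 has one vertex, from which all others are reachable;
- arcs lead from one column to the next and have label 0 or 1;
- every vertex outside column $\tau$ has one or two outgoing arcs, with distinct labels.

Patterns are considered up to isomorphisms which preserve columns and labels. For a pattern, let $\sigma$ be its number of forks, and let $\mu$ be its number of arcs minus its number of vertices plus one. As in (3), $\mu\le\sigma$ and every column has at most $\sigma+1$ vertices.

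If $X$ is feasible and $|X|\le L$, the part $X_j^\tau$ of $X_j$ in columns $0,\dots,\tau$ is a pattern with parameters $\sigma_j(\tau)$ and $\mu_j(\tau)$.

A vertex is *special* if it lies in column 0 or $\tau$, is a fork, or has in-degree at least two. A *strand* is a path of positive length with special ends and no special inner vertex. The strands partition the arcs, and there are at most $1+2\sigma+\mu$ of them. The *word* of a path of positive length consists of its first column and its sequence of labels.

**Lemma 13** *Let $X$ be feasible with $|X|\le L$, and let $Q$ be a set of $A$ rows. Let $\mathcal D$ be the set of words which occur in $X_k^\tau$ for every $k\in Q$. Then $|\mathcal D|\le L^3$, and $\mathcal D$ contains the word of every strand of every $X_j^\tau$.*

**Proof.** Take a strand of $X_j^\tau$ and a row $k\ne j$. By (e), its first arc is the first component of a selected arc of $G_{jk}$. By (b), this arc continues to a selected path of $G_{jk}$ as long as the strand. By (d), the components of this path lie in $X_j$ and $X_k$. The first component is the strand itself, since the strand has no inner fork. The second has the same word. This proves the last assertion.

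Now fix columns $i<i'$. Represent each word of $\mathcal D$ running from $i$ to $i'$, with labels $b_i,\dots,b_{i'-1}$, by the polynomial $u=\sum_l b_lY^l$. For $k\in Q$, additivity shows that $f_k(u)$ is the difference of the $y$-coordinates of two vertices of $X_k$. It therefore takes at most $L^2$ values.

If there were a set $Z$ of exactly $2L^2$ such polynomials, we would have

$$\sum_{k\in\mathbb F_q}|f_k(Z)|\le(q-A/2)|Z|=(q-Thr)|Z|,$$

contrary to (2). Summing over $i<i'$ and using (1) gives $|\mathcal D|\le2T^2L^2\le L^3$. □

**Proof of Lemma 7.** Let $1\le W\le L$. Call $\mathcal D$ a *$W$-dictionary* if $|\mathcal D|\le L^3$ and $\mathcal D$ is the set of words common to some $A$ patterns with at most $W$ forks each. This notion does not depend on the random choices.

A pattern with at most $W$ forks has at most $2W$ vertices in each column. It is specified by giving, for each vertex and label, a successor or the absence of one. There are thus at most $(2W+1)^{4WT}\le L^{8WT}$ such patterns, and at most $L^{8WTA}$ $W$-dictionaries.

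Fix a $W$-dictionary $\mathcal D$. Call a row $j$ *exceptional* if $G_j$ contains a copy of a pattern which has $\sigma\ge W$, has $\mu>\sigma/3$, and has the words of all its strands in $\mathcal D$. For fixed $\tau$, $W$ and $\mathcal D$, these events are independent across rows.

Such a pattern has at most $4\sigma$ strands. After numbering its special vertices with integers up to $L$, it is determined by listing the two ends and the word of each strand. Allowing repetitions in the list, we obtain at most

$$(L^2\cdot L^3)^{4\sigma}=L^{20\sigma}$$

patterns for each $\sigma$.

Consider one of them, with $v$ vertices. In a copy of it in $G_j$, the origin and all $y$-coordinates are determined. There are at most $N^{v-1}$ choices of the remaining $z$-coordinates. For any choice which makes the vertices distinct, the $v-1+\mu$ arcs prescribe the values of $\pi_j$ at distinct arguments. So a copy exists with probability at most $N^{-\mu}\le L^{-22\sigma}$. Consequently

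$$\Pr[\,j\text{ is exceptional}\,]\le\sum_{\sigma\ge W}L^{-2\sigma}\le L^{-W}.$$

Put $B=20TA$. Since $q\le\sqrt L$, the probability that some $\tau$, $W$ and $\mathcal D$ have $B$ exceptional rows is at most

$$T\sum_{W\ge1}L^{8WTA}\,q^B\,L^{-WB}\le T\sum_{W\ge1}L^{-2WTA}\le\frac1L.\tag{5}$$

Finally, suppose that a feasible $X$ with $|X|\le L$ has $21TA\ge A+B$ rows with $\mu_j(\tau)>\sigma_j(\tau)/3$. In each of them $\sigma_j(\tau)\ge\mu_j(\tau)\ge1$. Let $Q$ consist of $A$ of these rows with the smallest values of $\sigma_j(\tau)$, and let $W$ be the largest such value in $Q$.

By Lemma 13, the words common to the rows of $Q$ form a $W$-dictionary, for which each of the at least $B$ remaining rows is exceptional. By (5), this happens with probability at most $1/L$. □
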